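\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bank}{\mathrm{bank}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A Two-Thirds Law for Schedule Mixtures\\ in Parallel Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion sampler returns a mixture over random reveal schedules, and a predictor trained for that mixture can be far more accurate than any predictor evaluated along one schedule. Training and evaluation use only $M$ schedules at a time. We determine how much $M$ random schedules can gain, with no assumption on the target or the predictor. For $d$ symbols from a fixed alphabet and $T$ equal rounds, the gain over the best single-schedule error is
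\[
 O\Bigl(\frac dT\Bigl(\xi\log\frac e\xi\Bigr)^{1/3}\Bigr)\ \text{nats},\qquad \xi=\frac{T^2\log M}{d}\le1 .
\]
This order, including the logarithm, is attained whenever $T\lesssim\log M\lesssim d/T^2$. The extremal gain thus grows like $d^{2/3}$ up to a logarithm, and $\exp(\Omega(d/T^2))$ schedules are needed to remove a constant fraction of the worst-case error $d/T$. For long strings of independent, weakly coupled blocks we compute the optimal $M$-sample loss to leading order over all predictors. It has a freezing transition whose location is given by the retention spectrum. At intermediate lengths, the known local formula for the trained predictor holds with $1/M$ replaced by the mean inverse effective sample size.
\end{abstract}

\noindent\textbf{Keywords:} parallel sampling, masked diffusion models, mixture likelihood, information curve, importance weighting

\section{Introduction}
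Masked diffusion models \citep{d3pm,mdlm,md4} generate a string of $d$ symbols in $T\ll d$ rounds. A random schedule assigns each coordinate to a round, and the coordinates of a round are drawn independently given the earlier ones. When schedules are scored one at a time, the resulting error is understood exactly. It is the error of a left Riemann sum of the target's \emph{information curve} \citep{chen,lavenant}. This error can be of order $d/T$, and no predictor does better than the exact conditionals.

The law that the sampler returns is a mixture over schedules, and a mixture can be much more accurate than its components \citep{ljw,wu}. \citet{retention} show how a predictor can exploit this. Near a product law, amplifying each interaction by the inverse of its retention probability cancels the leading output error. The full mixture has exponentially many components, so they train on $M$ sampled schedules or on a fixed bank. In their theory a handful of schedules recovers most of the correction, whatever the length. That theory takes the dependence to zero at fixed $d$. They leave the general case open, and they report that the effect predicted for $M=4$ is missing from one of their MNIST diagnostics. It has remained unclear how much of the error $M$ schedules can remove from a long and strongly dependent string.

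In this paper we bound that gain for every target and every predictor, and we show that the bound is attained. Let $D_T^*$ be the single-schedule error with exact conditionals and optimal round sizes. Our main result, Theorem~\ref{thm:main}, says that with $T$ equal rounds and an alphabet of size $V$, the excess $M$-sample loss is at least
\[
 D_T^*-23\,\frac{d\log V}{T}\Bigl(\xi\log\frac e\xi\Bigr)^{1/3},
 \qquad \xi=\frac{T^2\log M}{d}\le 1 .
\]
At fixed $T$, the information curve therefore governs the error per token of every mixture of $e^{o(d)}$ random schedules. The rate differs from what the usual picture of importance weights suggests. Gaussian log-weights would give a gain of order $\sqrt{d\log M}$, whereas some targets allow a gain of order $d^{2/3}(\log d)^{1/3}$ with a constant number of schedules.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A universal bound.} We bound the gain of $M$-sample training, and of exact output-likelihood training on a random bank (Theorem~\ref{thm:main}(i)). Both bounds follow from one inequality for schedules that depend on the data (Proposition~\ref{prop:master}).
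\item \textbf{Sharpness.} A family of sparse codes attains the bound in $d$, $T$ and $M$ simultaneously, including its logarithmic factor (Theorem~\ref{thm:main}(ii)).
\item \textbf{The retention spectrum at large length.} For many independent copies of the local model of \citet{retention}, we find the limiting optimal loss over all predictors and the critical number of schedules (Theorem~\ref{thm:freeze}). We also find the crossover from their formula to ours (Proposition~\ref{prop:ess}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:setup} defines the objectives. Section~\ref{sec:law} states the two-thirds law, Section~\ref{sec:spectrum} treats weakly coupled blocks, and Section~\ref{sec:discussion} discusses scope. The longer proofs are in the appendices.

\subsection{Related work}
\citet{chen} and \citet{lavenant} identify the schedule-averaged error through the information curve; see also \citet{licai} and, for Bernoulli unmasking, \citet{wainwright}. By convexity these results bound the error of a mixture from above. We supply a converse for finite mixtures. \citet{wen} prove lower bounds for deterministic adaptive rules and note that they do not extend to randomized ones. \citet{ljw} construct targets on which a designed randomized rule has exponentially small error and every deterministic rule has linear error. \citet{wu} proves separations and lower bounds after mixing for specific families, and \citet{huang} relates shared randomness to rounds for permutations. Our lower bound concerns the standard random schedules and holds for all targets. The closest work is \citet{retention}, whose objectives we study and whose spectral identity we use in Section~\ref{sec:spectrum}. \citet{najaf} fine-tunes language models on the mixture likelihood and relates it to the information that a sample carries about its schedule, and \citet{deng} study order-marginalized scores.

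The $M$-sample objective is the importance-weighted bound of \citet{iwae}. For a given model, it is well known that importance weights collapse in high dimension unless $M$ is exponential \citep{bengtsson,chatterjee}, and \citet{daudel} compute the effect on the bound for log-normal weights. Here the model is optimized after $M$ is fixed, and its weights need not concentrate. Our coupling is a variant of the sequential coupling of \citet{marton}. Revealing a small random sample to absorb side information is related to the pinning argument of \citet{montanari}. The sharpness proof uses the area argument for erasure codes \citep{measson}, and Lemma~\ref{lem:rem} is a random energy model computation \citep{derrida}.

\section{Schedule mixtures and the information curve}\label{sec:setup}
The target $p$ is an arbitrary law on $[V]^d$, with $V\ge2$. Logarithms are natural. Fix cuts $0=u_0\le u_1\le\dots\le u_T=1$, with widths $\Delta_t=u_t-u_{t-1}$ and mesh $\Delta=\max_t\Delta_t$. A schedule is a vector $s\in[T]^d$ of round labels. Under the law $\pi_u$ the labels are independent and equal $t$ with probability $\Delta_t$, as in the usual masked diffusion sampler. \emph{Equal rounds} means $u_t=t/T$.

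Put $C_t(s)=\{i:s_i<t\}$. A shared kernel $K$ assigns a law $K_j(\cdot\mid x_C,C)$ to each coordinate $j\notin C$ in each context. The component and output laws are
\[
 q_{s,K}(x)=\prod_{j=1}^dK_j\bigl(x_j\mid x_{C_{s_j}(s)},C_{s_j}(s)\bigr),
 \qquad q_{\pi,K}=\E_{S\sim\pi_u}q_{S,K}.
\]
For independent $S_1,\dots,S_M\sim\pi_u$, define
\begin{align}
 D_M(u)&=\inf_K\ \E\,\KL\Bigl(p\,\Big\|\,\frac1M\sum_{m=1}^Mq_{S_m,K}\Bigr),\label{eq:DM}\\
 D_M^{\bank}(u)&=\E\inf_{K_1,\dots,K_M}\KL\Bigl(p\,\Big\|\,\frac1M\sum_{m=1}^Mq_{S_m,K_m}\Bigr).\label{eq:bank}
\end{align}
The first quantity is the optimal value of the $M$-sample objective, in excess of the entropy $H(p)$. The second is the best output error of a random bank of $M$ schedules, when each component gets its own kernel, fitted after the bank is drawn. We have $D_M^{\bank}\le D_M\le D_1$.

\paragraph{Information curve.}
Let $X\sim p$, and let $R_v$ contain each coordinate independently with probability $v$, independently of $X$. Define
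\[
 h(v)=\sum_{j=1}^dH\bigl(X_j\mid X_{R_v\setminus\{j\}},R_v\setminus\{j\}\bigr),
\]
and set $h(v)=h(1)$ for $v>1$. This function is nonincreasing, with values in $[0,d\log V]$. Differentiating in the inclusion probability of each coordinate gives
\begin{equation}
 H(X_{R_v}\mid R_v)=\int_0^vh,\qquad\text{and so}\qquad H(p)=\int_0^1h. \label{eq:area}
\end{equation}
For $M=1$ the exact conditionals are optimal. Writing $\lfloor v\rfloor_u$ for the last cut not exceeding $v$, we obtain the known Riemann-sum formula
\begin{equation}
 D_1(u)=\sum_t\Delta_th(u_{t-1})-H(p)=\int_0^1\bigl[h(\lfloor v\rfloor_u)-h(v)\bigr]\,dv\le d\Delta\log V. \label{eq:riemann}
\end{equation}
Let $D_T^*$ be the minimum of $D_1(u)$ over all choices of cuts for $T$ rounds.

\section{The two-thirds law}\label{sec:law}
Define $\omega(\xi)=(\xi\log(e/\xi))^{1/3}$ for $0<\xi\le1$, with $\omega(0)=0$ and $\omega(\xi)=1$ for $\xi>1$.

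\begin{theorem}[Sharp gain of a finite schedule mixture]\label{thm:main}
\leavevmode

\textup{(i)} \emph{Universal bound.} For every target, all cuts $u$ and every $M\ge2$,
\begin{equation}
 \boxed{D_M(u)\ \ge\ D_T^*-23\,d\Delta\log V\cdot\omega\Bigl(\frac{\log M}{d\Delta^2}\Bigr).} \label{eq:main}
\end{equation}
The same bound holds for $D_M^{\bank}(u)$ with $D_{T+1}^*$ in place of $D_T^*$.

\textup{(ii)} \emph{Sharpness.} There are absolute constants $c,C>0$ with the following property. If $T\ge2$ and $CT\le\log M\le d/(CT^2)$, then some target on $\{0,1\}^d$ satisfies, for equal rounds,
\begin{equation}
 D_T^*\ge c\,\frac dT\,\omega\Bigl(\frac{T^2\log M}{d}\Bigr)
 \qquad\text{and}\qquad D_M(u)\le\tfrac12D_T^*. \label{eq:sharp}
\end{equation}
\end{theorem}

In the range of part (ii), for a fixed alphabet and equal rounds, the two parts give
\[
 \sup_p\,\bigl[D_T^*-D_M(u)\bigr]\asymp d^{2/3}\Bigl(\frac{\log M}{T}\,\log\frac{d}{T^2\log M}\Bigr)^{1/3}.
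\]
We compare with $D_T^*$ because $h$ may drop abruptly just after a cut. A mixture can profit from such a drop, but so can a single schedule with that cut moved slightly. For a Lipschitz curve no change of cuts is needed (Corollary~\ref{cor:consequences}).

\begin{example}\label{ex:pairs}
The infinite mixture obeys no such bound. Take $T\ge2$ equal rounds and $d/2$ independent pairs of signs with law $(1+ax_1x_2)/4$, where $0<a<1-1/T$. Let the kernel be uniform when the partner is hidden, and have correlation $a/(1-1/T)$ with the partner otherwise. This is the inverse-retention correction of \citet{retention}. A pair is split with probability $1-1/T$, so $q_{\pi,K}=p$ exactly. If $\iota>0$ is the mutual information of a pair, then $h(v)=d(\log2-\iota v)$ and $D_T^*=d\iota/(2T)$. For fixed $a$ and $T$ and $\log M=o(d)$, Theorem~\ref{thm:main} gives $D_M=(1-o(1))\,d\iota/(2T)$. The optimal $M$-sample loss is thus linear in $d$ although the model contains a perfect sampler.
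\end{example}

\paragraph{Proof sketch.}
The best of $M$ schedules depends on the datum through $I=O(\log M)$ nats. We couple it to a schedule that is independent of the datum and reveals an extra fraction $w$ of the coordinates in advance. With this slack, only $O(I/w)$ labels have to be changed, and the coupling discloses about $I/w$ nats. Next we examine the first $wd$ coordinates of each round. By the chain rule, the disclosed information saves at most its own amount on them. They are a random sample of their round, so the total saving is at most $\Delta/w$ times larger. The gain is therefore about $dw+\Delta I/w^2$, and optimizing $w$ gives the cube root.

For sharpness we use codes that become decodable at distance about $w$ after a cut. A schedule that reveals slightly too many ones of the codeword decodes it a full round earlier. In a sparse codeword each one carries many nats, which accounts for the logarithm. Heavier codes hold the cuts in place. Appendix~\ref{app:sharp} gives the construction.

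\subsection{Schedules that depend on the data}
\begin{proposition}[Information bound]\label{prop:master}
Let $X\sim p$, and let $W$ be a finite random variable that determines a schedule $S$ and a kernel $K^W$. Suppose that
\[
 I(X;W)+\KL(\operatorname{law}(S)\,\|\,\pi_u)\le I .
\]
Then for $0<w\le\Delta/2$,
\begin{equation}
 \E\bigl[-\log q_{S,K^W}(X)\bigr]\ \ge\ \sum_{t=1}^T\Delta_th(u_{t-1}+2w)
 -7dw\log V-\frac{7\Delta I}{w^2}\log\frac{V\Delta}{w}. \label{eq:master}
\end{equation}
If the kernel at the empty context does not depend on $W$, the term $t=1$ may be replaced by $\Delta_1h(0)$.
\end{proposition}
The proof is in Appendix~\ref{app:master}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $\xi=\log M/(d\Delta^2)$ and $\omega=\omega(\xi)$. If $\omega>1/2$, the claim follows from \eqref{eq:riemann}. Otherwise let $w=\Delta\omega$.

Fix the kernels, as functions of the bank in the case of \eqref{eq:bank}. Let $Z$ be the index of the component that gives $X$ the largest probability, and put $W=(S_1,\dots,S_M,Z)$ and $S=S_Z$. The mixture gives $X$ at most the probability that component $Z$ does. The bank is independent of $X$, so $I(X;W)\le\log M$. Also $\Prb(S=s)\le M\pi_u(s)$. Hence Proposition~\ref{prop:master} applies with $I=2\log M$. Since $\omega\ge\xi^{1/3}$, we have $\log(V/\omega)\le\log V\cdot\log(e/\xi)$. The two error terms in \eqref{eq:master} therefore total at most $21\,d\Delta\omega\log V$.

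Consider the $T+1$ rounds with cuts $0$ and $\min\{1,u_t+2w\}$ for $0\le t\le T$. Their left Riemann sum exceeds the sum in \eqref{eq:master} by at most $2wh(0)\le2d\Delta\omega\log V$. With \eqref{eq:riemann} this proves the bound for banks. In \eqref{eq:DM} the kernel does not depend on $W$, so the first term is $\Delta_1h(0)$. We may then omit the cut at $2w$, which leaves $T$ rounds.
\end{proof}

\begin{corollary}\label{cor:consequences}
\textup{(i)} If $h/d$ is $L$-Lipschitz, then
\[
 D_M^{\bank}(u)\ge D_1(u)-(21\log V+2L)\,d\Delta\,\omega\Bigl(\frac{\log M}{d\Delta^2}\Bigr).
\]
\textup{(ii)} Let $K$ be a shared kernel with finite output error. Let $\pi(s\mid x)\propto\pi_u(s)q_{s,K}(x)$ be its schedule posterior, and put $I_K=\E_p\KL(\pi(\cdot\mid X)\|\pi_u)$. Then
\[
 \KL(p\|q_{\pi,K})\ge D_T^*-23\,d\Delta\log V\cdot\omega\Bigl(\frac{I_K}{d\Delta^2}\Bigr).
\]
\end{corollary}
\begin{proof}
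For (i), use $h(u_{t-1}+2w)\ge h(u_{t-1})-2Ldw$ in the preceding proof. For (ii), draw $W=S$ from $\pi(\cdot\mid X)$. The hypothesis of Proposition~\ref{prop:master} holds with $I=I_K$, and Bayes' rule gives $\E[-\log q_{\pi,K}(X)]=\E[-\log q_{S,K}(X)]+I_K$. Now argue as above with $\xi=I_K/(d\Delta^2)$, letting $w\to0$ if $I_K=0$.
\end{proof}
Part (ii) concerns the sampler with a fresh schedule for every sample. With equal rounds, it can improve on $D_T^*$ by a constant multiple of $d/T$ only if the data move its schedule posterior by $\Omega(d/T^2)$ nats on average.

\paragraph{Fixed quotas.}
A uniform permutation cut into batches of sizes $d\Delta_t$ has density at most $(d+1)^T$ with respect to $\pi_u$, by the method of types. The lower bounds of Theorem~\ref{thm:main}(i) therefore hold for mixtures of such schedules, with $\log M$ replaced by $\log M+T\log(d+1)$.

\section{The retention spectrum at large length}\label{sec:spectrum}
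We now compute the optimal loss and the trained predictor on a class of targets. We first recall the local model of \citet{retention}.

One block has a full-support product reference $\mu$ on a finite space and a target with $p_\epsilon/\mu=1+\epsilon f+O(\epsilon^2)$. Write $f=\sum_Af_A$ for the orthogonal interaction decomposition in $L^2(\mu)$, with projections $P_A$. Fix any finite schedule law $\pi$ on the block. The retention $c_A$ is the probability that $A$ has a unique latest coordinate.

A score field $g=(g_{j,C})$, with each $g_{j,C}(x_j,x_C)$ centered in $x_j$, defines kernels $K_j^{\epsilon g}\propto\mu_je^{\epsilon g_{j,C}}$. Let $L_sg$ be the sum of the scores visited by $s$. Put $Lg=\E_\pi L_Sg$ and $\norm g_\pi^2=\E_\pi\norm{L_Sg}^2$. We use the identity $LL^*=\sum_Ac_AP_A$ from the main theorem of \citet{retention}. Define
\[
 \sigma^2(g)=\norm g_\pi^2-\norm{Lg}^2,\qquad
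 \kappa_A(y)=c_A+y(1-c_A),\qquad
 g_y=L^*\sum_A\frac{f_A}{\kappa_A(y)}\quad(0\le y\le1).
\]
Sums over $A$ run over the interactions with $f_A\ne0$.

\begin{assumption}[Independent blocks]\label{as:blocks}
The target is $p_\epsilon^{\otimes n}$ and the schedule law is $\pi^{\otimes n}$, with rounds synchronized across blocks. Every interaction with $f_A\ne0$ has $c_A>0$, and at least one has $c_A<1$.
\end{assumption}
Independent round labels are a special case. We define $D_M$ and $D_M^{\bank}$ as before, so the competing kernels may read the context in all blocks.

For $y>0$, the field $g_y$ is the unique minimizer of
\begin{equation}
 Q_y(g)=\norm{f-Lg}^2+y\,\sigma^2(g), \label{eq:Q}
\end{equation}
because it solves the normal equation $(1-y)L^*Lg+yg=L^*f$. The spectral identity gives
\begin{equation}
 \norm{f-Lg_y}^2=\sum_A\frac{y^2(1-c_A)^2}{\kappa_A(y)^2}\norm{f_A}^2,\qquad
 \sigma^2(g_y)=\sum_A\frac{c_A(1-c_A)}{\kappa_A(y)^2}\norm{f_A}^2. \label{eq:path}
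\end{equation}
The curve $g_y$ is the output--calibration frontier. It runs from inverse retention at $y=0$ to the exact conditionals at $y=1$. For fixed $n$, \citet{retention} show that $M$-sample training selects $y=1/M$. Below, a \emph{trained score} is a minimizer of the $M$-sample loss among the blockwise kernels $K^{\epsilon g}$, with $g$ in a fixed closed ball that contains this curve.

\subsection{A freezing transition}
\begin{theorem}[Optimal loss and trained predictor]\label{thm:freeze}
Under Assumption~\ref{as:blocks}, let $\epsilon\to0$, $N=n\epsilon^2\to\infty$ and $2\log M/N\to\rho\in[0,\infty)$. Put
\[
 \rho_c=\sum_A\frac{1-c_A}{c_A}\norm{f_A}^2 .
\]
If $\rho<\rho_c$, let $y\in(0,1]$ be the unique solution of $(1-y)^2\sigma^2(g_y)=\rho$. Otherwise let $y=0$.

\textup{(i)} \emph{Loss.} Both $2D_M/N$ and $2D_M^{\bank}/N$ converge to
\begin{equation}
 \Phi(\rho)=\sum_A\frac{y^2(1-c_A)}{\kappa_A(y)^2}\norm{f_A}^2. \label{eq:Phi}
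\end{equation}

\textup{(ii)} \emph{Predictor.} For any sequence of trained scores, $2/N$ times the output KL converges to $\norm{f-Lg_y}^2$. If $\rho<\rho_c$, the scores converge to $g_y$.
\end{theorem}
\emph{Proof idea.} For a fixed score the mixture is a random energy model, and its doubled loss coefficient is $\norm{f-Lg}^2+(\sigma(g)-\sqrt\rho)_+^2$. A fractional moment that factorizes over blocks shows that no other kernel does better. The details are in Appendix~\ref{app:spectrum}.

If $\log M=o(N)$, then $y=1$. Training returns the exact conditionals to first order and removes a vanishing fraction of their output error. The full correction is learned exactly when $\rho\ge\rho_c$. When all interactions have the same retention $c$, equation \eqref{eq:Phi} reduces to $\sqrt{\Phi(\rho)}=(\sqrt{\Phi(0)}-\sqrt{c\rho})_+$, that is,
\[
 \boxed{D_M=\Bigl(\sqrt{D_1}-\sqrt{c\log M}\Bigr)_+^2+o(D_1).}
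\]

\subsection{The effective sample size replaces the number of schedules}
For independent standard Gaussians $Z_1,\dots,Z_M$, put
\[
 r_m=\frac{e^{\sqrt vZ_m}}{\sum_ke^{\sqrt vZ_k}},\qquad Y_M(v)=\E\sum_mr_m^2 .
\]
This is the mean inverse effective sample size of $M$ log-normal weights with log-variance $v$. It lies in $[1/M,1]$, equals $1/M$ at $v=0$, and tends to one as $v\to\infty$.

\begin{proposition}[Crossover]\label{prop:ess}
Under Assumption~\ref{as:blocks}, fix $M$ and let $\epsilon\to0$ with $n\epsilon^2\to N\in(0,\infty)$. Every limit point of trained scores equals $g_y$ for a solution of
\[
 y=Y_M\bigl(N\sigma^2(g_y)\bigr).
\]
\end{proposition}
The proof is in Appendix~\ref{app:spectrum}. The solutions tend to $1/M$ as $N\to0$ and to $1$ as $N\to\infty$. The prediction $y=1/M$ thus requires the \emph{total} interaction energy to be small. Weak coupling per coordinate is not enough.

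\section{Discussion}\label{sec:discussion}
\paragraph{What the law explains.}
Mixing over schedules can remove the whole error of parallel sampling, as Example~\ref{ex:pairs} shows. At a fixed number of rounds, however, no mixture of subexponentially many random schedules improves on the information curve by a constant per token. This holds for every predictor, so greater model capacity cannot change it. Section~\ref{sec:spectrum} is also consistent with three observations of \citet{retention}: effective sample sizes close to one, slowly converging Monte Carlo likelihoods, and the missing effect of $M=4$. Their data do not satisfy Assumption~\ref{as:blocks}, so this agreement is only qualitative.

\paragraph{Practical guidance.}
Gains from mixture training should be reported as a function of length, and against path training with tuned round sizes. In the block model, the inverse effective sample size measured during training locates the trained predictor on the frontier. An objective that is to lower the loss by a constant per token needs more than independent draws from the schedule prior. Candidates include a learned schedule posterior and a separate mixture for each short block.

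\paragraph{Limitations and open problems.}
The constant in \eqref{eq:main} makes the bound uninformative at current sequence lengths, and we report no experiments. Sharpness is proved for fixed alphabets and $\log M\ge CT$. Theorem~\ref{thm:main} controls the value of the $M$-sample objective and the output error of a random bank. We determine the output error of an $M$-sample minimizer run with fresh schedules only in Theorem~\ref{thm:freeze}(ii). Libraries designed for a known target and confidence-based schedules are not covered. Extending Theorem~\ref{thm:freeze} to interacting blocks is open.

\appendix
\section{Proof of Proposition~\ref{prop:master}}\label{app:master}
Discard empty rounds, so that every $\Delta_t>0$.

\begin{lemma}[Coupling with slack]\label{lem:coupling}
There is a vector $S'\in\{0,1,\dots,T\}^d$, conditionally independent of $W$ given $(X,S)$, with the following properties.
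\begin{enumerate}
\item[(a)] $S'$ is independent of $X$. Its entries are independent, with $\Prb(S'_i=0)=w$ and $\Prb(S_i'=t)=(1-w)\Delta_t$.
\item[(b)] The exceptional set $E=\{i:S_i'\notin\{0,S_i\}\}$ satisfies $\E|E|\le2I/w$.
\item[(c)] $I(X;S\mid S')\le2dw^2/\Delta+(I/w)\bigl(4+2\log(\Delta/w)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Fix $i$, and let $\nu$ be the conditional law of $S_i$ given $(X,S_1,\dots,S_{i-1})$. In this appendix, subscripts on $S$ index coordinates. Put $k_i=\sum_t\nu_t\log(\nu_t/\Delta_t)$. The chain rule gives
\begin{equation}
 \sum_i\E k_i=I(X;S)+\KL(\operatorname{law}(S)\|\pi_u)\le I. \label{eq:budget}
\end{equation}
Define
\[
 a_t=\min\{\nu_t,(1-w)\Delta_t\},\qquad b_t=\nu_t-a_t,\qquad e_t=(1-w)\Delta_t-a_t,\qquad \bar e=\sum_te_t .
\]
Then $\sum_tb_t=w+\bar e$ and $b_te_t=0$. Let $\bar b=b/(w+\bar e)$, and define a law for $(S_i,S_i')$ by
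\[
 Q(t,t)=a_t,\qquad Q(t,0)=\bar b_tw,\qquad Q(t,t')=\bar b_te_{t'}\quad(t'\notin\{0,t\}).
\]
Its first marginal is $\nu$, and its second is the law in (a). Given $(X,W)$, draw each $S_i'$ independently from $Q(\cdot\mid S_i)$. The conditional law of $(S_i,S_i')$ given $X$ and all earlier pairs is then $Q$. This proves (a).

\emph{Exceptions.} Put $z_t=\nu_t/\Delta_t-1$ and $\psi(z)=(1+z)\log(1+z)-z$, so that $k_i=\sum_t\Delta_t\psi(z_t)$. We have
\[
 \frac{\psi(z)}{z^2}=\int_0^1\frac{1-s}{1+sz}\,ds .
\]
This ratio is nonincreasing in $z$, and it lies in $[1/2,1]$ for $-1\le z\le0$. Now $e_t>0$ only if $z_t<-w$, and in that case $e_t=\Delta_t(|z_t|-w)\le\Delta_tz_t^2/w$. Hence $\bar e\le2k_i/w$, and \eqref{eq:budget} gives (b).

\emph{Information.} Let $\gamma=w^2/\Delta\le w/2$. Define a fixed reference law $Q_0$ by drawing $S_i'$ as in (a) and then drawing $S_i$ as follows. If $S_i'=0$, draw it from $(\Delta_t)_t$. Otherwise copy $S_i'$ with probability $1-\gamma$, and draw from $(\Delta_t)_t$ with probability $\gamma$. By the chain rule,
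\[
 I(X;S\mid S')=I(X;S,S')\le\sum_i\E\,\KL(Q\|Q_0).
\]
On the diagonal, $Q/Q_0\le1/(1-\gamma)$. Collecting the remaining terms gives
\begin{equation}
 \KL(Q\|Q_0)\le2\gamma+\sum_tb_t\log\frac{\bar b_t}{\Delta_t}+\sum_te_t\log\frac{e_t}{\gamma(1-w)\Delta_t}. \label{eq:three}
\end{equation}
The first sum is the minimum over $\lambda>0$ of $\sum_t\lambda\Delta_t\psi\bigl(b_t/(\lambda\Delta_t)-1\bigr)$. Taking $\lambda=w$ bounds it by
\[
 w\sum_t\Delta_t\,\psi\bigl(\max\{z_t/w,-1\}\bigr)\le\frac{2k_i}{w}.
\]
Here we used $\psi(z/w)\le\psi(z)/w^2$ for $z\ge0$, and $\psi(\max\{z/w,-1\})\le z^2/w^2\le2\psi(z)/w^2$ for $z<0$.

In the second sum only $z_t<-w$ contributes, and then $e_t/((1-w)\Delta_t)\le|z_t|$. Each term is therefore at most
\[
 \Delta_t|z_t|\Bigl(\log\frac{|z_t|}w+\log\frac w\gamma\Bigr)\le\frac{\Delta_tz_t^2}{w}\Bigl(1+\log\frac\Delta w\Bigr).
\]
The second sum is thus at most $(2k_i/w)(1+\log(\Delta/w))$. Summing \eqref{eq:three} over $i$ and using \eqref{eq:budget} proves (c).
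\end{proof}

\paragraph{Side information.}
Let $U=(W,X_E)$. The pair $(W,S')$ determines $E$. Conditional independence gives $I(X;W\mid S,S')\le I(X,S';W\mid S)=I(X;W\mid S)\le I$. By Lemma~\ref{lem:coupling},
\begin{align}
 J:=I(X;U\mid S')&\le I(X;S\mid S')+I+\E|E|\log V\notag\\
 &\le\frac{2dw^2}{\Delta}+\frac Iw\Bigl(5+2\log\frac{V\Delta}{w}\Bigr)
 \le\frac{2dw^2}{\Delta}+\frac{6I}{w}\log\frac{V\Delta}{w}, \label{eq:J}
\end{align}
where the last step uses $V\Delta/w\ge4$. For $1\le t\le T$, put
\[
 B_t'=\{i:S_i'=t\},\qquad F_t=\bigl(S',X_{\{i:S_i'<t\}}\bigr),\qquad J_t=I(X_{B_t'};U\mid F_t).
\]
The chain rule gives $\sum_tJ_t\le J$.

\paragraph{One round.}
Let $\Lambda_t$ be the expected log loss of $K^W$ on the coordinates with $S_j=t$. The left side of \eqref{eq:master} is $\sum_t\Lambda_t$.

If $j\in B_t'\setminus E$, then $S_j=t$. Moreover $C_t(S)\subseteq\{i:S_i'<t\}\cup E$, so the prediction for $X_j$ is a function of $(U,F_t)$. If $j\in E$, then $(U,F_t)$ determines $X_j$. Log losses are nonnegative, so Gibbs' inequality gives
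\[
 \Lambda_t\ge\E\sum_{j\in B_t'}-\log\Prb(X_j\mid U,F_t).
\]
Let $R$ keep each element of $B_t'$ independently with probability $r=w/\Delta$, using fresh randomness. Subadditivity of entropy gives
\[
 r\Lambda_t\ge H(X_R\mid U,F_t,R)\ge H(X_R\mid F_t,R)-J_t .
\]
The pair $(S',R)$ is independent of $X$. The set $\{i:S_i'<t\}$ is a Bernoulli set of density $a=w+(1-w)u_{t-1}$. Its union with $R$ is a Bernoulli set of density $a'=a+r(1-w)\Delta_t\le u_{t-1}+2w$. By \eqref{eq:area}, $H(X_R\mid F_t,R)=\int_a^{a'}h$. Since $h$ is nonincreasing,
\begin{equation}
 \Lambda_t\ge(1-w)\Delta_th(u_{t-1}+2w)-\frac\Delta wJ_t. \label{eq:round}
\end{equation}
Sum over $t$, and use \eqref{eq:J} and $h\le d\log V$. This proves \eqref{eq:master} with the constants $4$ and $6$ in place of the two sevens.

\paragraph{A fixed first-round kernel.}
Suppose that the laws $K_j$ at the empty context do not depend on $W$. Put $\widetilde K_j=(1-r)K_j+r/V$. Then $-\log\widetilde K_j\le-\log K_j+2r$ and $-\log\widetilde K_j\le\log(V/r)$. Use the first bound outside $E$ and the second on $E$. Since $S'$ is independent of $X$,
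\[
 (1-w)\Delta_1h(0)\le\E\sum_{j\in B_1'}-\log\widetilde K_j(X_j)
 \le\Lambda_1+2dw+\frac{2I}w\log\frac{V\Delta}w .
\]
Using this in place of \eqref{eq:round} for $t=1$ raises the two constants by at most $3$ and $1$. \qed

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:sharp}
Write $I=\log M$, $\xi=T^2I/d$, $\ell=\log(e/\xi)$ and $\omega=\omega(\xi)$. Consider any sequence of parameters with $T\ge2$, $I/T\to\infty$ and $\xi\to0$. We construct targets with $D_T^*\ge c\,d\omega/T$ eventually, for an absolute $c>0$, and with $D_M=o(d\omega/T)$. This suffices, because counterexamples for $C=1,2,\dots$ would form such a sequence. All estimates below are uniform over blocks, and implied constants are absolute.

\paragraph{Parameters.}
Put
\[
 N=\Bigl\lfloor\frac d{2T}\Bigr\rfloor,\qquad n=\bigl\lceil N(\xi/\ell^2)^{1/3}\bigr\rceil,\qquad \beta=\frac nN,\qquad
 w=\frac1{14}\sqrt{\frac I{Tn}},\qquad\eta=\frac1{\sqrt n},
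\]
and let $A=n\log\frac1\beta+(N-n)\log\frac1{1-\beta}$. The second term of $A$ is at most $n$. We have $n\asymp d^{2/3}(I/T)^{1/3}\ell^{-2/3}$, so $n\ge\sqrt d$ eventually. Also $\beta\to0$ and $\log(1/\beta)\asymp\ell$. It follows that
\begin{equation}
 A\sim n\log\frac1\beta\asymp\frac{d\omega}T,\qquad Tw\asymp\omega\asymp\beta\ell\to0,\qquad
 Nw\asymp\frac AT,\qquad\eta=o(w),\qquad I=o(A). \label{eq:scales}
\end{equation}
In particular $wA\ge nw\ge d^{1/4}$ eventually.

The target is a product of independent blocks of $N$ bits. There is a \emph{linear block} for each $\theta\in\{1/T,\dots,(T-1)/T\}$. There is a \emph{sparse block} for each of these $\theta$ that lies in $[1/4,3/4]$, and their number $T'$ is at least $T/3$. Leftover bits are zero. The error \eqref{eq:riemann} is a sum of nonnegative block errors. Below, $X$ and $h$ refer to the block under discussion.

\paragraph{Linear blocks.}
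Encode a uniform message with a uniformly random binary generator matrix that has $k=\lceil(\theta-\eta)N\rceil$ rows. Given $m$ other bits, a bit has entropy $0$ if its column is in their span, and entropy $\log2$ otherwise. The first event has probability at most $2^{m-k}$, and the second at most $2^{k-m}$. We have $N\eta^2=1/\beta$. By Hoeffding's inequality for $m$ and Markov's inequality for the matrix, some matrix satisfies
\[
 h(\theta-2\eta)\ge N(\log2-\zeta),\qquad h(\theta)\le N\zeta,\qquad\text{where }\zeta=e^{-\Omega(1/\beta)}=o(Tw).
\]
Fix such a matrix. Equation \eqref{eq:riemann} has two consequences.
\begin{enumerate}
\item[(L1)] If no cut lies in $(\theta-2\eta,\theta+w]$, the block error is at least $Nw/2$. To see this, integrate over $[\theta,\theta+w]$.
\item[(L2)] With equal rounds the block error is $o(A/T)$. Indeed, $[\theta-2\eta,\theta]$ contributes at most $2\eta N$. On each of $[0,\theta-2\eta]$ and $[\theta,1]$ the curve drops by at most $N\zeta$, so each contributes at most $N\zeta/T$.
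\end{enumerate}

\paragraph{Sparse blocks.}
Let $\theta'=\theta+2w$. Draw $\lceil e^{\theta'A}\rceil$ independent uniform words of weight $n$, and let $X$ be the word with a uniform index. For a revealed pattern with $k$ ones and $z$ zeros, define its length
\[
 \lambda=k\log\frac1\beta+z\log\frac1{1-\beta}.
\]
A complete word has length $A$. A string of independent Bernoulli$(\beta)$ bits has weight $n$ with probability at least $1/(N+1)$. Given the true word and the revealed set, the expected number of other indices consistent with the pattern is therefore at most
\begin{equation}
 (N+1)\,e^{\theta'A-\lambda}. \label{eq:others}
\end{equation}
We bound three nonnegative quantities on average over the codebook.

First, taking $\lambda=A$ shows that the entropy of the index given $X$ is $o(1)$.

Second, reveal each bit with probability $\theta'$. Then $\lambda$ has mean $\theta'A$ and standard deviation $O(\eta A)$. By \eqref{eq:others} and Jensen's inequality,
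\[
 H(X\mid X_{R_{\theta'}},R_{\theta'})\le\log(N+2)+\E(\theta'A-\lambda)_+=o(wA).
\]

Third, reveal each bit with probability $\theta$, and consider the event
\[
 \mathcal E=\Bigl\{\theta+3w\le\frac kn\le\theta+4w,\quad\Bigl|\frac z{N-n}-\theta\Bigr|\le w\Bigr\}.
\]
Its probability is the same for all words. On $\mathcal E$ we eventually have $\theta'A+wA/2\le\lambda\le(\theta+4w)A$. Given $\mathcal E$, another index is thus consistent with probability at most $(N+1)e^{-wA/2}=o(1/A)$.

By Markov's inequality, some codebook makes all three quantities at most four times their means. Fix it. The first bound gives $H(X)\ge\theta'A-o(1)$. The second and \eqref{eq:area} give $\int_{\theta'}^1h=o(wA)$. Concavity of the binary entropy gives $h\le A$, and hence $\int_0^{\theta'}(A-h)=o(wA)$ with a nonnegative integrand. By monotonicity,
\[
 h(\theta+w)=(1-o(1))A,\qquad h(\theta+3w)=o(A).
\]
Since $w=o(1/T)$, equation \eqref{eq:riemann} gives the following.
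\begin{enumerate}
\item[(S1)] If no cut lies in $(\theta+w,\ \theta+1/T-2\eta]$, the block error is at least $A/(2T)$.
\end{enumerate}

\paragraph{Every choice of cuts has large error.}
The intervals in (L1) and (S1) are $T-1+T'$ disjoint subsets of $(0,1)$. There are at most $T-1$ interior cuts, so at least $T'$ of the intervals contain no cut. By \eqref{eq:scales},
\[
 D_T^*\ge T'\min\Bigl\{\frac{Nw}2,\frac A{2T}\Bigr\}\ge c\,\frac{d\omega}T .
\]

\paragraph{The mixture has small error.}
Use equal rounds. On linear blocks use the exact conditionals. On a sparse block, predict the codeword if exactly one index is consistent with the context, and predict Bernoulli$(\beta)$ otherwise. This is a shared kernel. Its loss on a sparse block never exceeds $A$. If the index is determined at the cut $\theta$, the loss is at most the length $\lambda$ of the pattern revealed by then.

We next bound $\Prb(\mathcal E)$ from below. The standard Stirling bound gives, for $0<k<n$,
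\[
 \Prb\{\mathrm{Bin}(n,\theta)=k\}\ge\frac1{\sqrt{2n}}\exp\Bigl(-\frac{n(k/n-\theta)^2}{\theta(1-\theta)}\Bigr).
\]
For each $k$ allowed by $\mathcal E$, the exponent is at least $-86nw^2$. There are at least $nw-1\ge2\sqrt{2n}$ such values. The condition on $z$ holds independently with probability at least $1/2$, by Chebyshev's inequality. Hence $\Prb(\mathcal E)\ge e^{-86nw^2}\ge e^{-I/(2T)}$.

One schedule therefore satisfies $\mathcal E$ in all sparse blocks with probability at least $M^{-1/2}$. At least one of the $M$ schedules does so, except with probability at most $e^{-\sqrt M}$. Select the first that does, or the first schedule if none does. The log loss of the mixture is at most $\log M$ plus that of the selected component.

The selection ignores the linear blocks, so by (L2) their total error is $o(A)$. Given success, the word and the selected labels in each sparse block have their original law conditioned on $\mathcal E$. The expected loss in that block thus exceeds its entropy by at most $2wA+o(1)+Ae^{-\sqrt M}$. Using $T\le I$ and \eqref{eq:scales},
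\[
 D_M\le I+o(A)+T\bigl(2wA+o(1)+Ae^{-\sqrt M}\bigr)=o(A)=o(d\omega/T).
\]
This completes the proof. \qed

\section{Proofs for Section~\ref{sec:spectrum}}\label{app:spectrum}
Fix a convergent sequence of scores with limit $g$, and write $\sigma=\sigma(g)$. Let $q_s$ and $\bar q$ be the component and output laws of one block. Put
\[
 Y(x,s)=\log\frac{q_s(x)}{\bar q(x)},\qquad
 \Lambda_m=\sum_{b=1}^nY(X_b,S_{m,b}),\qquad
 G=\log\Bigl(\frac1M\sum_me^{\Lambda_m}\Bigr).
\]
The excess $M$-sample loss equals
\begin{equation}
 n\KL(p_\epsilon\|\bar q)-\E G,\qquad\text{where }\ \KL(p_\epsilon\|\bar q)=\tfrac12\epsilon^2\norm{f-Lg}^2+o(\epsilon^2). \label{eq:split}
\end{equation}
We have $Y=\epsilon(L_sg-Lg)+o(\epsilon)$ and $\E_\pi e^{Y(x,S)}=1$. Let $v(x)=\operatorname{Var}_\pi L_Sg(x)$, so that $\E_\mu v=\sigma^2$. For $\tau\in[0,1]$, the function $k_x(\tau)=\log\E_\pi e^{\tau Y(x,S)}$ then satisfies
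\begin{equation}
 k_x(\tau)=\tfrac12\epsilon^2v(x)\tau(\tau-1)+o(\epsilon^2),\qquad
 k_x'(\tau)=\epsilon^2v(x)(\tau-\tfrac12)+o(\epsilon^2). \label{eq:cumulant}
\end{equation}

\begin{lemma}[Limiting objective]\label{lem:rem}
In the limit of Theorem~\ref{thm:freeze}, $2/N$ times the excess $M$-sample loss of $K^{\epsilon g}$ converges, uniformly on bounded sets of $g$, to
\[
 J_\rho(g)=\norm{f-Lg}^2+\bigl(\sigma(g)-\sqrt\rho\bigr)_+^2 .
\]
\end{lemma}
\begin{proof}
Convergence along all convergent sequences of scores implies uniform convergence on bounded sets. By \eqref{eq:split}, it suffices to show that $2\E G/N\to-(\sigma-\sqrt\rho)_+^2$.

For $\alpha\in(0,1]$ we have $e^{\alpha G}\le M^{-\alpha}\sum_me^{\alpha\Lambda_m}$. Jensen's inequality given $X$, together with \eqref{eq:cumulant}, yields
\[
 \limsup\frac{2\E G}N\le\frac{1-\alpha}\alpha\rho-(1-\alpha)\sigma^2 .
\]
The upper bound now follows from the elementary identity
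\begin{equation}
 (\sigma-\sqrt\rho)_+^2=\sup_{0\le y<1}\Bigl\{y\sigma^2-\frac{\rho y}{1-y}\Bigr\}. \label{eq:dual}
\end{equation}

For the lower bound, note that $G\ge\bar\Lambda:=M^{-1}\sum_m\Lambda_m$, with $\E\bar\Lambda=-N\sigma^2/2+o(N)$ and $\E\bar\Lambda^2=O(N^2)$. This settles the cases $\rho=0$ and $\sigma=0$. Otherwise fix $\tau\in[0,1]$ with $\tau^2\sigma^2<\rho$. Given $X$, tilt the law of one schedule by $e^{\tau\Lambda}$. Under the resulting joint law, $\Lambda$ and the log density of the tilt are sums of $n$ independent terms of size $O(\epsilon)$. By \eqref{eq:cumulant}, their means are
\[
 N\sigma^2(\tau-\tfrac12)+o(N)\qquad\text{and}\qquad\tfrac12N\sigma^2\tau^2+o(N),
\]
and their variances are $O(N)$.

Let $\mathcal S_X$ be the set of schedules for which both are within $N^{3/4}$ of their means. With probability tending to one over $X$, this set has tilted probability at least $1/2$. Its prior probability is then at least $\exp(-N\sigma^2\tau^2/2-o(N))$, and $M$ times this number diverges. By Chebyshev's inequality, with probability tending to one, at least half the expected number of schedules fall in $\mathcal S_X$. On that event
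\[
 G\ge-\tfrac12N\sigma^2(1-\tau)^2-o(N).
\]
The complementary event contributes at least $-o(N)$ to $\E G$, by $G\ge\bar\Lambda$ and Cauchy--Schwarz. Finally let $\tau\to\min\{1,\sqrt\rho/\sigma\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
By \eqref{eq:path}, $(1-y)^2\sigma^2(g_y)$ decreases strictly from $\rho_c$ to $0$ on $[0,1]$, so $y$ is well defined.

\emph{The trained score.} Suppose that $\rho<\rho_c$. Then $\sigma(g_y)-\sqrt\rho=y\sigma(g_y)$, and \eqref{eq:path} gives $J_\rho(g_y)=\Phi(\rho)$. If $\rho>0$, equation \eqref{eq:dual} gives $J_\rho\ge Q_y-\rho y/(1-y)$, with equality at $g_y$. If $\rho=0$, then $J_\rho=Q_1$. In both cases $g_y$ is the unique minimizer of $J_\rho$. If $\rho\ge\rho_c$, then $J_\rho(g_0)=0$, and every minimizer satisfies $Lg=f$. Lemma~\ref{lem:rem} and \eqref{eq:split} now give part (ii), and also $\limsup2D_M/N\le\Phi(\rho)$. It remains to prove that $\liminf2D_M^{\bank}/N\ge\Phi(\rho)$.

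\emph{A fractional moment.} Fix $\alpha\in(0,1)$. Let $r\propto\mu e^{\epsilon\phi}$ be a law on one block, with $\E_\mu\phi=0$, and write $r^n=r^{\otimes n}$. For any mixture $\widehat q=M^{-1}\sum_mq_{S_m,K_m}$, the Donsker--Varadhan inequality gives
\[
 \alpha\,\E_p\log\frac{\widehat q}{r^n}\le n\KL(p_\epsilon\|r)+\log\Bigl(M^{-\alpha}\sum_m\sum_xr^n(x)^{1-\alpha}q_{S_m,K_m}(x)^\alpha\Bigr).
\]
For a one-block schedule $s$, put $Z(s)=\max_K\sum_xr(x)^{1-\alpha}q_{s,K}(x)^\alpha$. We claim that for every kernel on the whole string,
\begin{equation}
 \sum_xr^n(x)^{1-\alpha}q_{(s_1,\dots,s_n),K}(x)^\alpha\le\prod_{b=1}^nZ(s_b). \label{eq:tensor}
\end{equation}
To see this, set $Z_{b,T+1}=r^{1-\alpha}$. If block $b$ has revealed $C$ before round $t$ and reveals $B$ in round $t$, define
\[
 Z_{b,t}(x_C)=\max_k\sum_{x_B}k(x_B)^\alpha Z_{b,t+1}(x_C,x_B),
\]
where $k$ ranges over product laws on $B$. Then $Z_{b,1}=Z(s_b)$. Given the history of all blocks, the sampler's law in round $t$ is a product over blocks. Summing out that round against $\prod_bZ_{b,t+1}$ therefore gives at most $\prod_bZ_{b,t}$. Backward induction proves \eqref{eq:tensor}.

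Now use $\KL(p\|\widehat q)=n\KL(p_\epsilon\|r)-\E_p\log(\widehat q/r^n)$, and average over the bank with Jensen's inequality. This gives
\begin{equation}
 D_M^{\bank}\ge-\frac n\alpha\log\E_\pi Z(S)-\frac{1-\alpha}\alpha\bigl(n\KL(p_\epsilon\|r)+\log M\bigr). \label{eq:frac}
\end{equation}

\emph{Local expansion.} A law $q$ attaining $Z(s)$ does at least as well as $\mu$, so $1-\sum r^{1-\alpha}q^\alpha=O(\epsilon^2)$. This quantity dominates a positive multiple of the squared Hellinger distance, and hence $q=\mu+O(\epsilon)$. The kernels of $q$ are its own conditionals, so they equal $\mu_j+O(\epsilon)$. Up to $O(\epsilon^2)$, the function $q/\mu-1$ is then a sum over $j$ of functions of $x_j$ and earlier rounds, each centered in $x_j$. Such a sum contains only interactions that have a unique latest coordinate under $s$. We also have
\[
 \sum_xr^{1-\alpha}q^\alpha=1-\tfrac12\alpha(1-\alpha)\norm{(r-q)/\mu}^2+O(|\epsilon|^3).
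\]
By orthogonality,
\[
 \E_\pi Z(S)\le1-\tfrac12\alpha(1-\alpha)\epsilon^2\sum_A(1-c_A)\norm{\phi_A}^2+O(|\epsilon|^3).
\]
Choose $\phi=\sum_Af_A/\kappa_A(1-\alpha)$, so that $\phi_A-f_A=\alpha(1-c_A)\phi_A$. Substituting in \eqref{eq:frac}, with $\KL(p_\epsilon\|r)=\epsilon^2\norm{\phi-f}^2/2+o(\epsilon^2)$, gives
\[
 \liminf\frac{2D_M^{\bank}}N\ge\sum_A\frac{(1-\alpha)(1-c_A)}{\kappa_A(1-\alpha)}\norm{f_A}^2-\frac{1-\alpha}\alpha\rho .
\]
For $0<\rho<\rho_c$, take $\alpha=1-y$. Since $\rho=(1-y)^2\sigma^2(g_y)$ and $\kappa_A(y)-(1-y)c_A=y$, the right side equals $\Phi(\rho)$. For $\rho=0$, let $\alpha\to0$. For $\rho\ge\rho_c$ we have $\Phi(\rho)=0$, and the bound is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ess}]
The vector $(\Lambda_1,\dots,\Lambda_M)$ is a sum of $n$ independent vectors of size $O(\epsilon)$. By \eqref{eq:cumulant}, each entry of a summand has mean $-\epsilon^2\sigma^2/2+o(\epsilon^2)$ and variance $\epsilon^2\sigma^2+o(\epsilon^2)$. Distinct entries are independent given $X$, so their covariance is $O(\epsilon^4)$. The Lindeberg theorem gives convergence to independent Gaussians with mean $-N\sigma^2/2$ and variance $N\sigma^2$. The variable $G$ is a Lipschitz function of this vector, whose second moments are bounded, so $\E G$ converges. By \eqref{eq:split}, the excess loss converges uniformly on bounded sets to
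\[
 \tfrac12N\norm{f-Lg}^2+\Psi\bigl(N\sigma^2(g)\bigr),\qquad
 \Psi(v)=\frac v2-\E\log\Bigl(\frac1M\sum_me^{\sqrt vZ_m}\Bigr).
\]
Gaussian integration by parts gives
\[
 \Psi'(v)=\tfrac12-\tfrac12\E\sum_mr_m(1-r_m)=\tfrac12Y_M(v)\ge\frac1{2M}.
\]
The limiting objective is therefore continuously differentiable and coercive. At a global minimizer $g$, its gradient is $(N/2)\nabla Q_y(g)$ with $y=Y_M(N\sigma^2(g))$, so $g=g_y$. In particular, all global minimizers lie in the training ball. By uniform convergence, every limit point of trained scores is one of them.
\end{proof}

\end{document}
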